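\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Ave}{Ave}
\DeclareMathOperator{\Prune}{Prune}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Exact Variable Selection in Mixed-Effect Panel Data with Outlying Subjects: The Optimal Signal Strength and the Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust penalized estimators for mixed-effect panels are meant to find the relevant covariates when some subjects are outliers, yet their oracle properties are usually proved for uncontaminated data. We determine when exact selection is possible under contamination. Suppose that $n$ subjects are observed $m$ times, $s$ coefficients are non-zero, the noise level is $\sigma$, and any fixed fraction below one half of the subjects are outliers. The covariance of the covariates is well conditioned but otherwise unknown. We construct a polynomial-time estimator that recovers the support and estimates every coefficient to within $O(\sigma/\sqrt m)$. It requires the non-zero coefficients to exceed a constant multiple of $\sigma/\sqrt m$, and $s\lesssim m\sqrt n$ up to logarithms. The first requirement is necessary up to a constant. The second is matched by a low-degree lower bound, although exhaustive search works up to $s\approx mn$. The main tool is a recursive debiasing scheme that removes contamination bias of every order in polynomial time.
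\end{abstract}

\section{Introduction}\label{sec1}

Panel studies follow the same subjects over time, and the linear mixed-effect model is the standard way to analyze them \cite{laird}. Two difficulties often occur together: only some of the recorded covariates matter, and some subjects do not follow the model. Goswami and Mondal \cite{gm} address both by combining the density power divergence (DPD) \cite{basu}, the Adaptive LASSO \cite{zou} and a least squares approximation \cite{wangleng}. Their oracle theorem concerns a fixed number of covariates and data drawn from the model, and they examine the effect of outliers by simulation. Related work treats robust screening in mixed models \cite{ghosh}. The question behind these methods remains. \emph{When a positive fraction of the subjects are outliers, can a feasible procedure still select exactly the right covariates?}

Two lines of research give partial answers. The first treats the data as a cross-section. There are polynomial-time estimators for sparse regression with corrupted covariates and responses \cite{bdls,lslc,liunovikov}. With $s$ relevant covariates they use at least of order $s^2$ observations, and there is evidence that this is unavoidable \cite{dks17,bb,liunovikov}. They take no account of which observations belong to the same subject, so their error does not vanish at a fixed contamination rate.

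The second line uses the grouping. In the model of untrusted batches \cite{qv}, batches of size $m$ reduce the contamination bias by a factor $\sqrt m$; see \cite{das} for regression and \cite{ably} for mean estimation, both in Euclidean norm. Sparse regression has been studied in the closely related setting of Byzantine machines \cite{tu,wzl,wls}. These methods rely on a sparse fit, or on sparse curvature, within a single batch. In a panel, each subject would need more visits than there are relevant covariates. Moreover, a support guarantee obtained by thresholding a Euclidean error bound, as in \cite{wls}, loses a factor $\sqrt s$ in signal strength.

We answer the question for every polynomial relation between $s$, the panel length $m$ and the number of subjects $n$. Fix any fraction of outlying subjects below one half. Coefficients smaller than a constant multiple of $\sigma/\sqrt m$ cannot be selected by any method. For coefficients above a larger multiple of $\sigma/\sqrt m$, the following holds up to logarithmic factors.
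\begin{center}
\begin{tabular}{ll}
\toprule
Relevant covariates & Exact selection\\
\midrule
$s\ll m\sqrt n$ & possible in polynomial time (Theorem \ref{thm2})\\
$m\sqrt n\ll s\ll mn$ & possible, but hard for low-degree polynomials (Theorem \ref{thm3})\\
$s\gg mn$ & impossible even without outliers \cite{wainwright}\\
\bottomrule
\end{tabular}
\end{center}
Thus doubling the number of visits is worth as much to an efficient procedure as quadrupling the number of subjects. We need no irrepresentable condition and no sparsity of the precision matrix.

The main obstacle is to estimate a single coefficient to within $\sigma/\sqrt m$. One-step debiasing \cite{zhangzhang} leaves a remainder bounded by a product of two Euclidean errors, which is at best of order $\sigma s/(mn)$. This is too large as soon as $s\gg n\sqrt m$. For example, take $n=m^{0.5}$ and $s=m^{1.2}$. No subject can be fitted alone, there are far fewer than $s^2$ observations, and the remainder bound is $\sigma m^{-0.3}$. Our estimator has error $O(\sigma m^{-0.5})$ here. It treats the remainder as a larger, matrix-valued instance of the same estimation problem and solves that instance recursively (Theorem \ref{thm1}). The closest ideas we know of are higher-order bias corrections for clean data \cite{robins,kongvaliant} and the use of Gram matrices in robust mean testing with known covariance \cite{canonne}. To our knowledge, the recursion and the resulting thresholds are new.

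Section \ref{sec2} describes the model. Section \ref{sec3} develops the debiasing scheme, and Section \ref{sec4} uses it for variable selection. Section \ref{sec5} states the results, and Section \ref{sec6} concludes. All proofs are in the Appendix.

\section{Model Description}\label{sec2}

A regular subject $i$ follows the model
\begin{equation}\label{model}
y_i=x_i\beta+z_i\alpha_i+u_i ,
\end{equation}
where $y_i,u_i\in\mathbb R^m$, $x_i\in\mathbb R^{m\times k}$, $z_i\in\mathbb R^{m\times p}$ and $m\ge 2p$. The number of covariates $k$ may greatly exceed $mn$. We write $P_0=\supp\beta$ and $\beta_{\min}=\min_{j\in P_0}|\beta_j|$, and $\sigma>0$ denotes the unknown scale of the errors. The norm $\|\cdot\|$ is the Euclidean or operator norm.

Nothing is assumed about the random effects $\alpha_i$. Let $m'=m-p$, and let $Q_i$ be an orthogonal projection of rank $m'$, computed from $z_i$, with $Q_iz_i=0$. Define
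\[
S_i=\frac1{m'}\,[\,u_i/\sigma,\ x_i\,]^\top Q_i\,[\,u_i/\sigma,\ x_i\,],
\]
with rows and columns indexed by $0,1,\dots,k$. For every $b\in\mathbb R^k$,
\begin{equation}\label{resid}
Q_i(y_i-x_ib)=Q_i[\,u_i/\sigma,\ x_i\,]\,a_b,\qquad a_b=(\sigma,(\beta-b)^\top)^\top .
\end{equation}

An unknown set $\mathcal B$ of subjects are outliers, and their records $(y_i,x_i,z_i)$ are arbitrary. They may depend on one another and on all the parameters, but not on the realized data of the regular subjects. This covers Huber's contamination model, with outliers in the responses, the covariates or both.

\section{Robust Averaging and Recursive Debiasing}\label{sec3}

We divide the subjects at random into disjoint folds of size $n_0$. Let $\epsilon<1/2$ bound the fraction of outliers, and put $\eta=(1/2-\epsilon)/6$. For matrices $Y_i$ of equal size, $[Y_i]_{i\in G}$ denotes their horizontal concatenation, so that $\|[Y_i]_{i\in G}\|^2=\|\sum_{i\in G}Y_iY_i^\top\|$.

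\subsection{Two convex programs}

Both programs follow the known principle that outliers can only move a mean far by inflating a second moment \cite{dkklms,zjs}. Let $Y_1,\dots,Y_{n_0}$ be matrices indexed by a fold. For a compact set $\mathcal M$ of positive semidefinite matrices, write $\|W\|_{\mathcal M}=\max_{M\in\mathcal M}\tr(MW)$. Choose weights that minimize
\begin{equation}\label{ave}
\Big\|\frac1{n_0^2}\sum_{i,l}w_{il}(Y_i-Y_l)(Y_i-Y_l)^\top\Big\|_{\mathcal M}
\end{equation}
subject to
\[
0\le w_{il}\le w_i\le1,\qquad \sum_iw_i\ge(\tfrac12+\eta)n_0,\qquad \sum_lw_{il}\ge(\tfrac12+\eta)n_0w_i .
\]
Set $\Ave_{\mathcal M}(Y_i)=\sum_iw_iY_i/\sum_iw_i$. We omit the subscript when $\mathcal M=\{M\succeq0:\tr M\le1\}$, in which case \eqref{ave} is an operator norm.

For $\xi>0$, let $w\in[0,1]^{n_0}$ maximize
\begin{equation}\label{prune}
\frac1{n_0}\sum_iw_i-\frac{\eta}{\xi^2}\Big\|\frac1{n_0}\sum_iw_iY_iY_i^\top\Big\| ,
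\end{equation}
and set $\Prune(Y_i;\xi)=\{i:w_i\ge1/2\}$. When $\xi=0$ we keep the whole fold. Our estimator uses only instances of \eqref{ave} and \eqref{prune} that are semidefinite programs. As is customary, we count such a program of polynomial size as a polynomial-time step.

\subsection{Entries of an inverse matrix}

Suppose each subject supplies a $d\times d$ matrix $V_i$, whose mean for regular subjects is $V$ with $K^{-1}I\preceq V\preceq I$. We wish to estimate $a^\top V^{-1}h$ for unit vectors $a$ and $h$. For any matrices $A$, $H$ and $\Theta$ of suitable sizes,
\begin{equation}\label{identity}
A^\top V^{-1}H=A^\top\Theta+A^\top V^{-1}(H-V\Theta).
\end{equation}
The last term is the mean of $A^\top V^{-1}R_i$, where $R_i=H-V_i\Theta$ is observed. We could therefore estimate it robustly if we knew $A^\top V^{-1}[R_i]_i$. This is a problem of the original form, with $n_0$ times as many columns.

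If $\Theta$ approximates $V^{-1}H$, then $n_0^{-1/2}[R_i]_i$ is smaller than $H$ by a factor of about $\sqrt{d/(mn_0)}$. We expand the two sides alternately, so that each expansion raises the noise by only $n_0^{1/4}$ on average. The gain exceeds the loss precisely when $d\ll m\sqrt{n_0}$.

Put $\rho_*=\delta n_0^{-1/4}$ and $\rho(q)=\max\{\rho_*,\sqrt{q/m}\}$. Let $r\ge0$ be the smallest integer with $n_0^r\ge m\rho_*^2$. The constants $\delta,C_1,C_2$ are fixed in Appendix C.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Recursive debiasing}
\smallskip\hrule
\begin{itemize}
\item \textbf{Expansion of a matrix $H$ with $q$ columns.} Start from $\Theta=0$. If $C_1\rho(q)\le1/(2K)$, apply the update
\[
\Theta\leftarrow\Theta+H-\Ave(V_i\Theta)
\]
$\lceil2K\log(1/\rho_*)\rceil$ times, each time on a new fold. Then, on another new fold, compute
\[
R_i=H-V_i\Theta,\quad F=\Prune\big(R_i;C_2\rho(q)\|H\|\big),\quad H^+=n_0^{-1/2}[R_i\mathbf 1_{i\in F}]_i .
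\]
\item \textbf{Forward pass.} Set $H_0=h$ and $H_1=a$. For $j=0,\dots,2r$, expand $H_j$ to obtain $\Theta_j$ and $H_{j+2}=H_j^+$.
\item \textbf{Backward pass.} The target at level $j$ is $\Gamma_j=H_{j+1}^\top V^{-1}H_j$. Set $\hat\Gamma_{2r+1}=0$. For $j=2r,\dots,0$, cut $\hat\Gamma_{j+1}^\top$ into $n_0$ column blocks $\hat Z_i$ matching those of $H_j^+$, and set
\[
\hat\Gamma_j=H_{j+1}^\top\Theta_j+\Ave(\sqrt{n_0}\,\hat Z_i).
\]
\item \textbf{Output} $\hat\Gamma_0$.
\end{itemize}
\hrule

\section{Variable Selection with the Adaptive LASSO Penalty}\label{sec4}

The estimator takes as input $\epsilon$, a bound $s\ge1$ on $|P_0|$, a bound $b_0\ge1$ on $\|\beta\|/\sigma$, and the constant $\kappa\ge1$ of Section \ref{sec5}. Put
\[
L=\log(2knmb_0),\qquad s'=(1+\lceil16\kappa^2\rceil)s,\qquad n_0=\lfloor n/(C_*L^2)\rfloor ,
\]
where the constant $C_*$ is large enough to supply all the folds needed below. We use the relaxation of sparse directions from \cite{daspremont,bdls},
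\[
\mathcal M_s=\Big\{M\succeq0:\ \tr M\le1,\ \sum_{j,l}|M_{jl}|\le2s'\Big\}.
\]
The first step below is a subject-level version of robust iterative hard thresholding \cite{lslc}. The third is greedy forward selection; compare \cite{tzhang}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2: Robust selection}
\smallskip\hrule
\begin{enumerate}
\item \textbf{Pilot.} Start from $b=0$ and repeat $\lceil2\kappa\log(2b_0)\rceil$ times, each time on a new fold: compute
\[
\hat g=\Ave_{\mathcal M_s}\big(x_i^\top Q_i(y_i-x_ib)/m'\big),
\]
and replace $b$ by $b+\hat g$, keeping only its $s'$ largest entries in absolute value. Call the result $\tilde\beta$. Let $\hat\sigma^2$ be the median of $\|Q_i(y_i-x_i\tilde\beta)\|^2/m'$ over a new fold, and put $\tilde y_i=(y_i-x_i\tilde\beta)/\hat\sigma$.

\item \textbf{Coefficients in a submodel.} For $T\subseteq\{1,\dots,k\}$, let
\[
V_i=\frac{1}{16m'}[\,\tilde y_i,\ x_{iT}\,]^\top Q_i[\,\tilde y_i,\ x_{iT}\,].
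\]
For $j\in T$, define $\hat\theta^T_j$ by estimating both entries in $-(V^{-1})_{0j}/(V^{-1})_{00}$ with Algorithm 1, using $K=144\kappa$.

\item \textbf{Screening.} Start from $T=\supp\tilde\beta$. In each of $\lceil4\kappa^4\log(5m)\rceil$ rounds, add to $T$ the $s$ indices $j\notin T$ with the largest $|\hat\theta_j^{T\cup\{j\}}|$, or all of them if fewer remain. Each round uses new folds, shared by all $j$.

\item \textbf{Penalization.} On new folds, compute $\bar\beta_j=\tilde\beta_j+\hat\sigma\hat\theta^T_j$ for $j\in T$, and put $\bar\beta_j=0$ otherwise. With $\tau=C_0\hat\sigma/\sqrt m$, let $\beta^{\rm AL}$ minimize
\[
\tfrac12\|b-\bar\beta\|^2+\tau^2\sum_j|b_j|/|\bar\beta_j| ,
\]
where $b_j=0$ if $\bar\beta_j=0$. The constant $C_0$ is fixed in Appendix D.

\item \textbf{Refit.} Let $\check\beta(P)$ be any estimator supported on a given set $P$, such as the maximum likelihood or minimum DPD fit of \eqref{model}. Output $\hat\beta=\check\beta(\supp\beta^{\rm AL})$ if this vector is within $2\tau$ of $\bar\beta$ in every coordinate. Otherwise output $\hat\beta=\beta^{\rm AL}$.
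\end{enumerate}
\hrule

\section{Theoretical Properties}\label{sec5}

We impose the following regularity conditions.
\begin{itemize}
\item[R1)] $|\mathcal B|\le\epsilon n$ for a fixed $\epsilon\in(0,1/2)$. Given $\mathcal B$ and its records, the regular subjects are independent. The next two conditions refer to their conditional laws.
\item[R2)] For regular $i$, $ES_i=\operatorname{diag}(1,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$.
\item[R3)] For regular $i$, every unit vector $a$ and every $t>0$,
\[
P\Big(|a^\top(S_i-ES_i)a|>\kappa\big(\sqrt{t/m}+t/m\big)\Big)\le2e^{-t}.
\]
\item[R4)] $|P_0|\le s$ and $\|\beta\|\le b_0\sigma$.
\end{itemize}

For example, let $x_i=z_iA_i+\zeta_i$ with arbitrary matrices $A_i$. Suppose the rows of $[u_i/\sigma,\zeta_i]$ are independent of each other and of $z_i$, and are centered and sub-Gaussian with covariance $\operatorname{diag}(1,\Sigma)$. Then $S_i$ has the mean required by R2), and R3) follows from the Hanson--Wright inequality \cite{rv}. We call this the \emph{Gaussian model} when the rows are Gaussian. Time trends in the covariates can be appended to $z_i$, and R3) itself does not require independence over time.

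Below, $C$ and $c$ denote positive constants that depend only on $\epsilon$ and $\kappa$, or on $\epsilon$ and $K$ in Theorem \ref{thm1}. The first result reduces the problem to one with a bounded signal-to-noise ratio.

\begin{lemma}[Accuracy of the pilot]\label{lem1}
Assume R1)--R4), $m\ge C$, $n_0\ge CL^2$ and $sL^2\le cm\sqrt{n_0}$. With probability at least $1-e^{-8L}$,
\[
\|\tilde\beta-\beta\|\le\sigma,\qquad \sigma/2\le\hat\sigma\le2\sigma .
\]
\end{lemma}

The next result is the core of the argument. It involves no sparsity.

\begin{theorem}[Recursive debiasing]\label{thm1}
Assume R1) and $d\le k+1$. Suppose that, for regular subjects, $V_i$ is positive semidefinite, has mean $V$ with $K^{-1}I\preceq V\preceq I$, and satisfies the tail bound in R3) with constant $K$. Let $n_0\ge CL^2$ and $dL\le cm\sqrt{n_0}$. Then Algorithm 1 uses at most $CL$ folds and runs in polynomial time. For fixed unit vectors $a$ and $h$, with probability at least $1-e^{-8L}$,
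\[
|\hat\Gamma_0-a^\top V^{-1}h|\le C/\sqrt m .
\]
\end{theorem}

We can now state the main result.

\begin{theorem}[Oracle properties under contamination]\label{thm2}
Assume R1)--R4), $m\ge C$, and
\begin{equation}\label{main}
\beta_{\min}\ge\frac{C\sigma}{\sqrt m},\qquad n\ge CL^6\Big(1+\frac{s^2}{m^2}\Big).
\end{equation}
Apart from one evaluation of $\check\beta$, Algorithm 2 runs in polynomial time. With probability at least $1-1/(kn)$, it has the following properties.
\begin{enumerate}
\item[a)] \textbf{Exact selection.} $\sign\hat\beta_j=\sign\beta_j$ for every $j$. In particular, $\supp\hat\beta=P_0$.
\item[b)] \textbf{Uniform accuracy.} $\|\hat\beta-\beta\|_\infty\le C\sigma/\sqrt m$.
\item[c)] \textbf{Agreement with the oracle.} If $\|\check\beta(P_0)-\beta\|_\infty\le\sigma/\sqrt m$, then $\hat\beta=\check\beta(P_0)$.
\end{enumerate}
\end{theorem}

By part c), the protection has no asymptotic cost on clean data. If the oracle fit has error $o_p(\sigma/\sqrt m)$ in the maximum norm, then $\hat\beta$ inherits its limit distribution. This applies, for instance, to a consistent maximum likelihood fit when $m$ and $k$ are fixed and $n\to\infty$.

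The last result shows that both conditions in \eqref{main} are sharp, for different reasons.

\begin{theorem}[Sharpness]\label{thm3}
Consider the Gaussian model. In parts a) and c), take $p=0$ and $\Sigma=I$.
\begin{enumerate}
\item[a)] \textbf{Signal strength.} Let $0<\lambda\le\epsilon/(5\sqrt m)$, and let $n$ be arbitrary. No procedure recovers the support with probability at least $0.6$, under all contaminations allowed by R1), both for $\beta=0$ and for $\beta=\lambda\sigma e_1$.
\item[b)] \textbf{Unlimited computation.} There is an estimator that satisfies parts a)--c) of Theorem \ref{thm2} when the second condition in \eqref{main} is replaced by $n\ge CL^6(1+s/m)$.
\item[c)] \textbf{Low-degree barrier.} Let $k\ge s^2$, and let $\mathbb Q$ be the law of a clean panel with $\beta=0$ and unit error variance. There is a mixture $\mathbb P$ of panels with Huber contamination at rate $\epsilon/10$, each having exactly $s$ non-zero coefficients, all equal to its noise level $\sigma$, with the following property. If $s\ge CDm\sqrt n$, then every polynomial $f$ of degree at most $D$ in the data satisfies
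\[
(E_{\mathbb P}f-E_{\mathbb Q}f)^2\le\frac{3s^2}{k}\operatorname{Var}_{\mathbb Q}f .
\]
\end{enumerate}
\end{theorem}

A successful selector distinguishes $\mathbb P$ from $\mathbb Q$ by checking whether its output is empty. When $k\gg s^2$, part c) shows that no polynomial of degree below $cs/(m\sqrt n)$ separates these laws, even though the coefficients are as large as $\sigma$. This is an unconditional statement about polynomials. Reading it as hardness for all efficient algorithms rests on the usual low-degree heuristic \cite{kwb}.

\section{Conclusion}\label{sec6}

Exact variable selection survives any fixed fraction of outlying subjects below one half. The smallest selectable coefficient has order $\sigma/\sqrt m$. Up to logarithms, this limit is attained in polynomial time for $m\sqrt n$ relevant covariates, which is where the low-degree barrier begins.

The results have limits. The outliers may not depend on the realized data of the regular subjects, and a subject with a single corrupted visit counts as an outlier. The regular subjects share one within-subject covariance, and time-invariant covariates are excluded when there is a random intercept. The panel length must exceed a constant depending on $\epsilon$ and $\kappa$. We have not optimized the constants or the powers of $L$, and we make no claim about performance in small samples. Fully adaptive outliers and contamination scattered over visits are natural next problems.

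\begin{thebibliography}{99}\small
\bibitem{laird} N. M. Laird, J. H. Ware, Random-effects models for longitudinal data, Biometrics 38 (1982).
\bibitem{gm} U. Goswami, S. Mondal, Adaptive LASSO penalized minimum density power divergence estimation through least squares approximation: application to bone mineral density data from the SWAN study, arXiv:2609.34266 (2026).
\bibitem{basu} A. Basu, I. R. Harris, N. L. Hjort, M. C. Jones, Robust and efficient estimation by minimising a density power divergence, Biometrika 85 (1998).
\bibitem{zou} H. Zou, The adaptive lasso and its oracle properties, J. Amer. Statist. Assoc. 101 (2006).
\bibitem{wangleng} H. Wang, C. Leng, Unified LASSO estimation by least squares approximation, J. Amer. Statist. Assoc. 102 (2007).
\bibitem{ghosh} A. Ghosh, M. Thoresen, Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models, arXiv:2606.27789 (2026).
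\bibitem{bdls} S. Balakrishnan, S. S. Du, J. Li, A. Singh, Computationally efficient robust sparse estimation in high dimensions, COLT (2017).
\bibitem{lslc} L. Liu, Y. Shen, T. Li, C. Caramanis, High dimensional robust sparse regression, AISTATS (2020).
\bibitem{liunovikov} C.-H. Liu, G. Novikov, Robust sparse regression with non-isotropic designs, arXiv:2410.23937 (2024).
\bibitem{dks17} I. Diakonikolas, D. M. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS (2017).
\bibitem{bb} M. Brennan, G. Bresler, Reducibility and statistical-computational gaps from secret leakage, COLT (2020).
\bibitem{qv} M. Qiao, G. Valiant, Learning discrete distributions from untrusted batches, ITCS (2018).
\bibitem{das} A. Das, A. Jain, W. Kong, R. Sen, Efficient list-decodable regression using batches, ICML (2023).
\bibitem{ably} M. Aliakbarpour, V. Braverman, Y. Liu, J. Yin, High-dimensional robust mean estimation from doubly corrupted and heterogeneous batches, arXiv:2602.20698 (2026).
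\bibitem{tu} J. Tu, W. Liu, X. Mao, Byzantine-robust distributed sparse learning for M-estimation, Machine Learning 112 (2023).
\bibitem{wzl} Y. Wang, L. Zhang, K. Li, Byzantine-robust distributed sparse learning revisited, arXiv:2605.13283 (2026).
\bibitem{wls} X. Wu, R. Liang, J. Q. Shi, Byzantine-robust sparse regression with missing covariates, arXiv:2610.35321 (2026).
\bibitem{wainwright} M. J. Wainwright, Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, IEEE Trans. Inform. Theory 55 (2009).
\bibitem{zhangzhang} C.-H. Zhang, S. S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, J. R. Stat. Soc. B 76 (2014).
\bibitem{robins} J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008).
\bibitem{kongvaliant} W. Kong, G. Valiant, Estimating learnability in the sublinear data regime, NeurIPS (2018).
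\bibitem{canonne} C. Canonne, S. B. Hopkins, J. Li, A. Liu, S. Narayanan, The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination, FOCS (2023).
\bibitem{dkklms} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart, Robust estimators in high dimensions without the computational intractability, SIAM J. Comput. 48 (2019).
\bibitem{zjs} B. Zhu, J. Jiao, J. Steinhardt, Robust estimation via generalized quasi-gradients, Inf. Inference 11 (2022).
\bibitem{daspremont} A. d'Aspremont, L. El Ghaoui, M. I. Jordan, G. Lanckriet, A direct formulation for sparse PCA using semidefinite programming, SIAM Rev. 49 (2007).
\bibitem{tzhang} T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{rv} M. Rudelson, R. Vershynin, Hanson--Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. 18 (2013).
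\bibitem{kwb} D. Kunisky, A. S. Wein, A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636 (2019).
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
\bibitem{cgr} M. Chen, C. Gao, Z. Ren, Robust covariance and scatter matrix estimation under Huber's contamination model, Ann. Statist. 46 (2018).
\bibitem{muirhead} R. J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley (1982).
\bibitem{dks19} I. Diakonikolas, W. Kong, A. Stewart, Efficient algorithms and lower bounds for robust linear regression, SODA (2019).
\end{thebibliography}

\appendix

\section*{Appendix A: Two Auxiliary Lemmas}

We condition throughout on $\mathcal B$ and its records. Recall that $1-\epsilon=\frac12+6\eta$ and $n_0\ge CL^2$. By Hoeffding's inequality for sampling without replacement, a given fold has at least $(\frac12+5\eta)n_0$ regular subjects, except with probability $e^{-10L}$. We condition on a partition in which all folds have this property. The regular subjects of a new fold are then independent of everything computed from earlier folds.

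Call an event \emph{likely} if its probability, given the earlier folds, is at least $1-e^{-10L}$. The pilot, or one run of Algorithm 1, uses at most three likely events per fold. Together with the partition, the total failure probability is thus at most $4ne^{-10L}\le e^{-8L}$. We also use Hoeffding's inequality in the following form.
\begin{itemize}
\item[(H)] If each regular subject of a fold fails a given requirement with probability at most $\eta/2$, then at most $\eta n_0$ of them fail it, except with probability $e^{-11L}$.
\end{itemize}

The first lemma is deterministic.

\begin{lemma}\label{lem2}
Let $G$ be a subset of a fold.
\begin{enumerate}
\item[a)] Suppose $|G|\ge(\frac12+\eta)n_0$ and $\|n_0^{-1}\sum_{i\in G}(Y_i-\mu)(Y_i-\mu)^\top\|_{\mathcal M}\le\xi^2$. Then $\hat\mu=\Ave_{\mathcal M}(Y_i)$ satisfies $\|(\hat\mu-\mu)(\hat\mu-\mu)^\top\|_{\mathcal M}\le10\xi^2/\eta$.
\item[b)] Suppose $\xi>0$ and $\|[Y_i]_{i\in G}\|\le\xi\sqrt{n_0}$. Then $F=\Prune(Y_i;\xi)$ satisfies $|G\setminus F|\le2\eta n_0$ and $\|[Y_i]_{i\in F}\|\le\xi\sqrt{2n_0/\eta}$.
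\end{enumerate}
\end{lemma}

\begin{proof}
a) For $M\in\mathcal M$, consider the seminorm $|Y|=\tr(MYY^\top)^{1/2}$. The indicators of $G$ and $G\times G$ are feasible weights. Since $|Y_i-Y_l|^2\le2|Y_i-\mu|^2+2|Y_l-\mu|^2$, the minimum of \eqref{ave} is at most $4\xi^2$. The optimal weights satisfy
\[
\sum_{l\in G}w_{il}\ge(\tfrac12+\eta)n_0w_i-(\tfrac12-\eta)n_0w_i=2\eta n_0w_i .
\]
Consequently,
\[
\frac{2\eta}{n_0}\sum_iw_i|Y_i-\mu|^2\le\frac2{n_0^2}\sum_i\sum_{l\in G}w_{il}\big(|Y_i-Y_l|^2+|Y_l-\mu|^2\big)\le10\xi^2 .
\]
Jensen's inequality and $\sum_iw_i\ge n_0/2$ give $|\hat\mu-\mu|^2\le10\xi^2/\eta$.

b) Comparing the maximizer $w$ of \eqref{prune} with the zero vector gives $\|n_0^{-1}\sum_iw_iY_iY_i^\top\|\le\xi^2/\eta$. Raising $w_i$ to one for all $i\in G$ increases this norm by at most $\xi^2$. By optimality, $n_0^{-1}\sum_{i\in G}(1-w_i)\le\eta$. Both claims follow from the definition of $F$.
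\end{proof}

\begin{lemma}\label{lem3}
Let $V_i$ be as in Theorem \ref{thm1}. Let $A$ and $H$ be fixed matrices with $q'$ and $q\le m$ columns, respectively. It is likely that there is a set $G$, consisting of all but at most $\eta n_0$ of the regular subjects in the fold, such that
\[
\frac1{\sqrt{n_0}}\big\|[A^\top(V_i-V)H]_{i\in G}\big\|\le C\|A\|\|H\|\sqrt{\frac qm+\frac{q'L}{mn_0}} .
\]
\end{lemma}

\begin{proof}
Factor $A$ and $H$ through orthonormal bases of their ranges. This reduces the claim to matrices with orthonormal columns and does not increase $q$ or $q'$. Put $Y_i=A^\top(V_i-V)H$. By polarization, for unit vectors $v,v'$,
\begin{equation}\label{polar}
P\Big(|v^\top(V_i-V)v'|>K\big(\sqrt{t/m}+t/m\big)\Big)\le4e^{-t}.
\end{equation}
Hence $E(v^\top(V_i-V)v')^2\le C/m$. Summing over the columns of $H$ gives $\|EY_iY_i^\top\|\le Cq/m$.

Let $U$ have $l$ orthonormal columns. A union bound over a $1/4$-net of size $9^l$ shows that
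\[
\|U^\top(V_i-V)U\|\le C\big(\sqrt{l/m}+l/m\big)
\]
with probability at least $1-\eta/4$. If $q'\le m$, apply this to a basis of the joint range of $A$ and $H$. If $q'>m$, apply it to $A$ and $H$ separately, and use $V_i\succeq0$ to get
\[
\|Y_i\|\le1+\|A^\top V_iA\|^{1/2}\|H^\top V_iH\|^{1/2}\le C\sqrt{q'/m}.
\]
In both cases, $\|Y_i\|^2\le C(q+q')/m$ with probability at least $1-\eta/2$. Let $G$ be the set of regular subjects for which this holds. By (H), it has the required size.

The matrix Chernoff bound \cite{tropp} states that independent positive semidefinite matrices $W_i$ of order at most $d$, with $\|W_i\|\le B$, satisfy
\[
\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_iEW_i\Big\|+B(t+\log d)
\]
with probability at least $1-e^{-t}$. Take $W_i=Y_iY_i^\top\mathbf 1_{i\in G}$ and $t=11L$. The claim follows because $\log d\le L\le n_0$.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem1}}

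Consider one iteration, and put $\Delta=\beta-b$. By \eqref{resid}, the vector $g_i=x_i^\top Q_i(y_i-x_ib)/m'$ of a regular subject consists of the last $k$ coordinates of $S_ia_b$. Its mean is $\Sigma\Delta$.

Let $Z_i=\sqrt m(g_i-\Sigma\Delta)/\|a_b\|$. Polarization as in \eqref{polar} gives $P(|v^\top Z_i|>C(1+t))\le4e^{-t}$ for unit $v$. Hence $\|EZ_iZ_i^\top\|\le C$, the coordinates of $Z_i$ have bounded fourth moments, and $\|Z_i\|_\infty\le CL$ with probability at least $1-\eta/2$. Let $G$ be the set of regular subjects satisfying the last bound, and put $\bar Z_i=Z_i\mathbf 1_{i\in G}$.

By (H), Bernstein's inequality and a union bound over the $k^2$ entries, it is likely that $|G|\ge(\frac12+\eta)n_0$ and that all entries of $n_0^{-1}\sum_i(\bar Z_i\bar Z_i^\top-E\bar Z_i\bar Z_i^\top)$ have absolute value at most
\[
C\big(\sqrt{L/n_0}+L^3/n_0\big)\le CL^2/\sqrt{n_0}.
\]
Therefore $\|n_0^{-1}\sum_{i\in G}Z_iZ_i^\top\|_{\mathcal M_s}\le C(1+sL^2/\sqrt{n_0})$. The set $\mathcal M_s$ contains $vv^\top$ for every unit vector with at most $2s'$ non-zero entries. By Lemma \ref{lem2}a) and the hypotheses, every set $F$ with $|F|\le2s'$ satisfies
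\begin{equation}\label{grad}
\|(\hat g-\Sigma\Delta)_F\|\le C\|a_b\|\Big(\frac1m+\frac{sL^2}{m\sqrt{n_0}}\Big)^{1/2}\le\frac{\sigma+\|\Delta\|}{8\kappa}.
\end{equation}

Let $w=b+\hat g$, let $T$ index its $s'$ largest entries, and put $F=T\cup P_0$. Suppose $P_0\setminus T$ is non-empty. Its at most $s$ entries of $w$ are no larger in absolute value than the at least $s'-s$ entries in $T\setminus P_0$, where $\beta$ vanishes. Thus, in every case,
\[
\|w_T-w_F\|^2\le\frac{s}{s'-s}\|(w-\beta)_F\|^2\le\frac{\|(w-\beta)_F\|^2}{16\kappa^2}.
\]
Since $\|I-\Sigma\|\le1-1/\kappa$, the new iterate $w_T$ obeys
\[
\|w_T-\beta\|\le\Big(1+\frac1{4\kappa}\Big)\Big\{\Big(1-\frac7{8\kappa}\Big)\|\Delta\|+\frac\sigma{8\kappa}\Big\}\le\Big(1-\frac1{2\kappa}\Big)\|\Delta\|+\frac\sigma{4\kappa}.
\]
The initial error is at most $b_0\sigma$, so the final error is at most $\sigma/2+\sigma/2$.

Finally, $\|Q_i(y_i-x_i\tilde\beta)\|^2/m'=a_{\tilde\beta}^\top S_ia_{\tilde\beta}$ has mean in $[\sigma^2,2\sigma^2]$. Since $m\ge C$, condition R3) puts it within $\sigma^2/2$ of its mean with probability at least $1-\eta/2$. By (H), it is likely that this holds for more than half of the fold. Then $\hat\sigma^2\in[\sigma^2/2,5\sigma^2/2]$. \qed

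\section*{Appendix C: Proof of Theorem \ref{thm1}}

We take $c=\delta^2$, so that $dL/(mn_0)\le\rho_*^2$. The constants in the error bounds below do not depend on $\delta\in(0,1)$, which is chosen in Step 4. Steps 1--3 concern the expansion of a matrix $H$ with $q$ columns, and we write $\rho=\rho(q)$. If $H=0$, then $\Theta$ and all $R_i$ vanish and the whole fold is kept, so Steps 1 and 2 are trivial.

\medskip\noindent\textbf{Step 1: the approximate solution.} We claim that
\begin{equation}\label{solver}
\|\Theta\|\le3K\|H\|,\qquad\|H-V\Theta\|\le C\rho\|H\|.
\end{equation}
If $q\le m$, Lemma \ref{lem3} with $A=I$ and Lemma \ref{lem2}a) show that, on a new fold, it is likely that
\[
\|\Ave(V_i\Theta)-V\Theta\|\le C_1\rho\|\Theta\|.
\]
This defines $C_1\ge1$. If $C_1\rho>1/(2K)$, which includes the case $q>m$, then $\Theta=0$ and \eqref{solver} holds. Otherwise, each update changes the error $\Delta=\Theta-V^{-1}H$ into one of norm at most
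\[
\Big(1-\frac1K\Big)\|\Delta\|+C_1\rho\big(\|\Delta\|+K\|H\|\big)\le\Big(1-\frac1{2K}\Big)\|\Delta\|+C_1K\rho\|H\|.
\]
Initially $\|\Delta\|\le K\|H\|$. At the end, $\|\Delta\|\le(K\rho_*+2C_1K^2\rho)\|H\|$, which gives \eqref{solver}.

\medskip\noindent\textbf{Step 2: the expanded matrix is small.} Put $R=H-V\Theta$, so that $R_i=R-(V_i-V)\Theta$. Apply Lemma \ref{lem3} to the pair $(I,\Theta)$; its conclusion is trivial when $\Theta=0$. With \eqref{solver}, we obtain a set $G_1$ that misses at most $\eta n_0$ regular subjects and satisfies
\[
n_0^{-1/2}\|[R_i]_{i\in G_1}\|\le\|R\|+C\rho\|\Theta\|\le C_2\rho\|H\|.
\]
This defines $C_2$. Lemma \ref{lem2}b) gives
\begin{equation}\label{small}
|G_1\setminus F|\le2\eta n_0,\qquad\|H^+\|\le C\rho(q)\|H\|.
\end{equation}

\medskip\noindent\textbf{Step 3: one backward step.} Let $A$ have $q'$ columns and be determined before the fold of Step 2 is used. Apply Lemma \ref{lem3} on that fold to the pair $(V^{-1}A,\Theta)$, and call the resulting set $G_2$. Then $G=G_1\cap G_2\cap F$ has at least $(\frac12+\eta)n_0$ elements.

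Let $Z=A^\top V^{-1}H^+$ have column blocks $Z_i$. For $i\in G$,
\[
\sqrt{n_0}\,Z_i-A^\top V^{-1}R=-A^\top V^{-1}(V_i-V)\Theta .
\]
Hence every matrix $\hat Z$, with blocks $\hat Z_i$, satisfies
\[
\frac{\|[\sqrt{n_0}\,\hat Z_i-A^\top V^{-1}R]_{i\in G}\|}{\sqrt{n_0}}\le\|\hat Z-Z\|+C\|A\|\|H\|\sqrt{\frac qm+\frac{q'L}{mn_0}} .
\]
By Lemma \ref{lem2}a) and \eqref{identity},
\begin{equation}\label{back}
\big\|A^\top\Theta+\Ave(\sqrt{n_0}\,\hat Z_i)-A^\top V^{-1}H\big\|\le C\|\hat Z-Z\|+C\|A\|\|H\|\sqrt{\frac qm+\frac{q'L}{mn_0}} .
\end{equation}
This holds for all $\hat Z$ at once, so $\hat Z$ may depend on the data in any way.

\medskip\noindent\textbf{Step 4: summing over the levels.} The matrix $H_j$ has $q_j=n_0^{\lfloor j/2\rfloor}$ columns. By the choice of $r$, we have $\rho(q_j)=\rho_*$ for $j<2r$ and $\rho(q_{2r})=n_0^{r/2}/\sqrt m$. Put $\pi_j=\|H_j\|\|H_{j+1}\|$. Then $\pi_0=1$, and \eqref{small} gives $\pi_{j+1}\le C\rho(q_j)\pi_j$. Therefore
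\begin{equation}\label{pi}
\pi_j\le(C\delta)^jn_0^{-j/4}\quad(j\le2r),\qquad\pi_{2r+1}\le C(C\delta)^{2r}/\sqrt m .
\end{equation}
We also have
\begin{equation}\label{noise}
q_j+q_{j+1}L/n_0\le2n_0^{j/2}.
\end{equation}
Indeed, the left side equals $(1+L/n_0)n_0^{j/2}$ for even $j$ and $(1+L)n_0^{(j-1)/2}$ for odd $j$, and $L\le\sqrt{n_0}$.

The matrix $H_{j+1}$ is computed before $H_j$ is expanded. We may thus apply \eqref{back} with $A=H_{j+1}$, $H=H_j$ and $Z=\Gamma_{j+1}^\top$. Let $e_j=\|\hat\Gamma_j-\Gamma_j\|$, and note that $e_{2r+1}\le K\pi_{2r+1}$. The powers of $n_0$ in \eqref{pi} and \eqref{noise} cancel. For a constant $C_3\ge1$ not depending on $\delta$, we obtain
\[
e_j\le C_3e_{j+1}+\frac{C_3(C_3\delta)^j}{\sqrt m}\quad(j\le2r),\qquad e_{2r+1}\le\frac{C_3(C_3\delta)^{2r}}{\sqrt m}.
\]
Choose $\delta=1/(2C_3^2)$. Then
\[
\sqrt m\,e_0\le C_3\sum_{j=0}^{2r}2^{-j}+C_3^2\,2^{-2r}\le3C_3^2 .
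\]

\medskip\noindent\textbf{Step 5: cost.} The minimality of $r$ gives $n_0^{r-1}\le m$. Every $H_j$ therefore has at most $n_0^{r+1}\le mn_0^2$ columns, and all the programs have polynomial size. The number of folds is at most $C(2r+1)\log n_0\le CL$. \qed

\section*{Appendix D: Proof of Theorem \ref{thm2}}

The pilot uses $O(L)$ folds. Each of the $O(L)$ later rounds uses $O(L)$ folds, so a constant $C_*$ suffices. Every submodel considered has dimension $d\le CsL$. With a large enough constant, \eqref{main} gives $n_0\ge CL^2$ and $sL^2\le cm\sqrt{n_0}$. Hence Lemma \ref{lem1} and Theorem \ref{thm1} apply. There are at most $2kn$ calls to Algorithm 1, and the inputs of each are determined before its folds are used. All the conclusions thus hold together with probability at least $1-(2kn+1)e^{-8L}\ge1-1/(kn)$.

\medskip\noindent\textbf{Submodel coefficients.} Put $\vartheta=(\beta-\tilde\beta)/\hat\sigma$, so that $\|\vartheta\|\le2$. For a regular subject, $V_i$ is a principal submatrix of $\Pi^\top S_i\Pi/16$, where
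\[
\Pi=\begin{pmatrix}\sigma/\hat\sigma&0\\ \vartheta&I\end{pmatrix},\qquad\|\Pi\|\le4,\qquad\|\Pi^{-1}\|\le3 .
\]
So $V_i$ satisfies the assumptions of Theorem \ref{thm1} with $K=144\kappa$. By block inversion, $-(V^{-1})_{0j}/(V^{-1})_{00}$ is the $j$th entry of
\[
\theta^T=\Sigma_{TT}^{-1}(\Sigma\vartheta)_T .
\]
We have $(V^{-1})_{00}\ge1$, $|(V^{-1})_{0j}|\le K$ and $m\ge C$. Hence all the computed coefficients satisfy
\[
|\hat\theta^T_j-\theta^T_j|\le\nu:=C_0/\sqrt m .
\]
This defines $C_0\ge2$. We take the constant in \eqref{main} so large that $\beta_{\min}\ge8\kappa\nu\sigma$.

\medskip\noindent\textbf{Screening.} Let $T\supseteq\supp\tilde\beta$ be the current set, and suppose $U=P_0\setminus T$ is non-empty. Then $\vartheta_{T^c}$ is supported on $U$, where its entries have absolute value at least $4\kappa\nu$. Let $\Lambda$ be the Schur complement of $\Sigma_{TT}$ in $\Sigma$. Its eigenvalues lie in $[1/\kappa,1]$. Define
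\[
\mathcal D(T)=\min_{\supp\theta\subseteq T}(\vartheta-\theta)^\top\Sigma(\vartheta-\theta)=\vartheta_U^\top\Lambda_{UU}\vartheta_U,\qquad g=\Lambda\vartheta_{T^c}.
\]
For $j\notin T$, the coefficient $t_j=\theta_j^{T\cup\{j\}}$ equals $g_j/\Lambda_{jj}$. Thus $|g_j|\le|t_j|\le\kappa|g_j|$, and
\[
\|t_U\|\ge\|\Lambda_{UU}\vartheta_U\|\ge\|\vartheta_U\|/\kappa\ge4\nu\sqrt{|U|}.
\]
Let $J$ consist of the $|U|$ indices with the largest estimates of $|t_j|$. All of them are added in this round, and
\[
\|t_J\|\ge\|t_U\|-2\nu\sqrt{|U|}\ge\|\vartheta_U\|/(2\kappa).
\]
It follows that
\[
\mathcal D(T)-\mathcal D(T\cup J)=g_J^\top\Lambda_{JJ}^{-1}g_J\ge\|g_J\|^2\ge\frac{\|\vartheta_U\|^2}{4\kappa^4}\ge\frac{\mathcal D(T)}{4\kappa^4}.
\]
Adding further indices cannot increase $\mathcal D$. Initially $\mathcal D\le4$, so $\mathcal D<1/m$ after the last round. A non-empty $U$ would give $\mathcal D\ge16\kappa\nu^2>1/m$. Therefore the final set $T$ contains $P_0$.

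\medskip\noindent\textbf{Penalization and refit.} The final set contains $\supp\vartheta$, so $\theta^T=\vartheta_T$ and $\|\bar\beta-\beta\|_\infty\le\nu\hat\sigma=\tau$. Also $\sigma/\sqrt m\le\tau\le2\nu\sigma$ and $3\tau<\beta_{\min}$. For $\bar\beta_j\ne0$, the penalized solution is
\[
\beta^{\rm AL}_j=\sign(\bar\beta_j)\big(|\bar\beta_j|-\tau^2/|\bar\beta_j|\big)_+ .
\]
Its support is $\{j:|\bar\beta_j|>\tau\}=P_0$, and $\|\beta^{\rm AL}-\bar\beta\|_\infty\le\tau$. Whichever vector is output, it is supported on $P_0$ and lies within $3\tau$ of $\beta$ in every coordinate. This proves a) and b). Under the hypothesis of c), $\|\check\beta(P_0)-\bar\beta\|_\infty\le2\tau$, so the refit is accepted. \qed

\section*{Appendix E: Proof of Theorem \ref{thm3}}

Put $\epsilon_1=\epsilon/10$. Under Huber contamination at rate $\epsilon_1$, Markov's inequality gives $|\mathcal B|\le\epsilon n$ with probability at least $0.9$.

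\medskip\noindent\textbf{Part a).} We use the two-point argument of \cite{cgr}. Let $f_0$ and $f_1$ be the densities of one regular subject under the two parameters. Their Kullback--Leibler divergence is $m\lambda^2/2$. By Pinsker's inequality, their total variation distance $t$ is at most $\lambda\sqrt m/2\le\epsilon_1$. Now
\[
\frac{f_0+(f_1-f_0)_+}{1+t}=\frac{f_1+(f_0-f_1)_+}{1+t}.
\]
This density is a contamination of each of $f_0$ and $f_1$ at rate $t/(1+t)\le\epsilon_1$. Draw all subjects from it. A procedure as in the statement would output each of two different supports with probability at least $0.9\times0.6>1/2$, which is impossible.

\medskip\noindent\textbf{Part b).} We keep Algorithm 2 and replace its two computational ingredients. Here $n_0\ge CL^4(1+s/m)$. In an orthonormal basis of the range of $Q_i$, a regular subject consists of $m'$ independent Gaussian observations.

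In the pilot, replace $\mathcal M_s$ by $\{vv^\top:\|v\|\le1,\ |\supp v|\le2s'\}$. Let $r_i\in\mathbb R^{m'}$ be the residual vector at $b$. Its entries have variance $\omega^2\le\|a_b\|^2$. Regressing the covariates on the residual gives
\[
g_i-\Sigma\Delta=\Big(\frac{\|r_i\|^2}{m'\omega^2}-1\Big)\Sigma\Delta+\frac{\|r_i\|}{m'}Z_i ,
\]
where the $Z_i$ are independent centered Gaussian vectors with covariance at most $I$. By (H), the bracket is at most $C/\sqrt m$ in absolute value for all but $\eta n_0$ regular subjects.

An $n_0\times l$ standard Gaussian matrix has norm at most $\sqrt{n_0}+\sqrt l+\sqrt{2t}$ with probability at least $1-e^{-t}$. A union bound over supports shows it is likely that $n_0^{-1}\sum_i(v^\top Z_i)^2\le C(1+sL/n_0)$ for all the vectors $v$ above. Lemma \ref{lem2}a) now yields \eqref{grad}, with $sL/(mn_0)$ in place of $sL^2/(m\sqrt{n_0})$. The rest of Appendix B is unchanged.

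To replace Algorithm 1, it suffices by polarization to estimate $a^\top V^{-1}a$ for a unit vector $a$. For each subset $J$ of a fold with $|J|=\lceil\eta n_0\rceil$, put
\[
N_*=m'|J|-d+1,\qquad\varphi(J)=N_*\,a^\top\Big(m'\sum_{i\in J}V_i\Big)^{-1}a .
\]
Since $d\le CsL$, we have $N_*\ge cmn_0$. If all subjects in $J$ are regular, then $N_*a^\top V^{-1}a/\varphi(J)$ has the $\chi^2$ law with $N_*$ degrees of freedom \cite[Theorem 3.2.12]{muirhead}. Take a union bound over at most $2^{n_0}$ sets, using $m\ge C$. It is then likely that $|\varphi(J)-a^\top V^{-1}a|\le C/\sqrt m$ for all such $J$.

Search for a set $G$ with $|G|\ge n_0/2$ such that the values $\varphi(J)$, $J\subseteq G$, are all defined and differ by at most $2C/\sqrt m$. The set of regular subjects qualifies. Every qualifying set contains at least $5\eta n_0$ regular subjects, and hence a set $J$ made up of them. Any of its values $\varphi(J)$ is therefore within $3C/\sqrt m$ of the target. Appendix D now applies.

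\medskip\noindent\textbf{Part c).} The construction is a subject-level version of the moment-matching instances in \cite{dks17,dks19}. Let $v$ have $s$ entries equal to $s^{-1/2}$ on a uniformly random support, and put $\varrho^2=s/(s+1)$. Give the subjects independent labels $\ell_i$, equal to $1$ with probability $1-\epsilon_1$ and to $-(1-\epsilon_1)/\epsilon_1$ otherwise. Then $E\ell_i=0$ and $E\ell_i^2\ge1$. Define $\mathbb P$ by drawing, independently over visits,
\[
y_{it}\sim N(0,1),\qquad x_{it}\mid y_{it}\sim N\big(\ell_i\varrho\,y_{it}v,\ I-\varrho^2vv^\top\big).
\]
A subject with $\ell_i=1$ follows the Gaussian model with $\Sigma=I$, $\beta=\varrho v$ and $\sigma^2=1/(s+1)$. Its non-zero coefficients all equal $\sigma$.

Let $h_\alpha$ denote the orthonormal Hermite polynomials, and write $f=\sum_{|\alpha|\le D}f_\alpha(y)h_\alpha(x)$. The responses have the same law under $\mathbb P$ and $\mathbb Q$, and $\operatorname{Var}_{\mathbb Q}f\ge\sum_{\alpha\ne0}Ef_\alpha(y)^2$. By the Cauchy--Schwarz inequality, it suffices to bound
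\[
\mathcal A=\sum_{1\le|\alpha|\le D}E_y\big(E_{\mathbb P}[h_\alpha(x)\mid y]\big)^2
\]
by $3s^2/k$. For one visit and $|\alpha|=j$, the Hermite generating function gives
\[
E[h_\alpha(x_{it})\mid y,\ell,v]=\sqrt{j!/\alpha!}\;v^\alpha\varrho^jh_j(\ell_iy_{it}).
\]
Let $v'$ be an independent copy of $v$. The multinomial theorem yields $\mathcal A=\sum_{j=1}^Dc_jE\langle v,v'\rangle^j$, where
\[
c_j=\varrho^{2j}\sum_{(j_{it}):\,\sum j_{it}=j}E_y\Big(E_\ell\prod_{i,t}h_{j_{it}}(\ell_iy_{it})\Big)^2\ge0 .
\]

Mehler's formula states that, for $|w|<1$,
\[
\sum_{j\ge0}w^jh_j(\xi)h_j(\xi')=(1-w^2)^{-1/2}\exp\Big\{\frac{2w\xi\xi'-w^2(\xi^2+\xi'^2)}{2(1-w^2)}\Big\}.
\]
Take $w=\varrho^2z$ with $z>0$ small, and let $\ell,\ell'$ be independent labels. Apply the formula with $\xi=\ell y_{it}$ and $\xi'=\ell'y_{it}$, and integrate over the responses. The interchange is valid because the terms are non-negative after averaging over the labels. We obtain
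\[
\sum_{j\ge0}c_jz^j=\big\{E(1-\psi)^{-m/2}\big\}^n,\qquad\psi=2w\ell\ell'-w^2(\ell^2+\ell'^2-1).
\]
Here $E\psi\le0$ and $|\psi|\le Cz$. For $z=c/(m\sqrt n)$ with $c$ small, Taylor's formula gives
\[
E(1-\psi)^{-m/2}\le1+\tfrac m2E\psi+Cm^2z^2\le1+1/n .
\]
Hence $c_j\le e\,z^{-j}$ for every $j$.

The overlap $O=s\langle v,v'\rangle$ is hypergeometric. For $l\ge1$, its $l$th factorial moment is at most $(s^2/k)^l\le s^2/k$. A set of $j$ elements has at most $j^j$ partitions, so $EO^j\le j^js^2/k$. If $s\ge CDm\sqrt n$ with $C$ large, then $sz\ge2D$, and
\[
\mathcal A\le\frac{es^2}{k}\sum_{j=1}^D\Big(\frac j{sz}\Big)^j\le\frac{3s^2}{k}.
\]
This completes the proof. \qed

\end{document}
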